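# When is the mirror effect in variable selection a reflection?

Claude

*Autonomous unpublished manuscript*

## Abstract

The search for the best model of a given size pushes Mallows' $C_p$ below the prediction error of an oracle, and typically pushes the true prediction error above it. Jansen (2014) named this the mirror effect. This paper asks when the two displacements are equal. For symmetric, independent and identically distributed signals in normal noise, equality at all model sizes is shown to characterize the normal distribution. For all other normal scale mixtures, the true loss exceeds the apparent gain at every sample size. For sparse spike-and-slab signals, their ratio tends to $(1+\ell)/(1-\ell)$, where $\ell$ is the local false discovery rate at the threshold. At the optimal model size the limit is three. Choosing the size as if the mirror were a reflection can multiply the prediction error by $4-3/\sqrt2$. For general regression, the paper finds all signal distributions that give an exact reflection for every design and noise level.

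**Key words and phrases:** Best subset selection, Characterization of normality, Entropy, Mallows' $C_p$, Mirror effect, Sparsity.

## 1 Introduction

This paper compares the two sides of the mirror effect. Among all models of a given size, the one that fits best looks better, by the criterion of Mallows (1973), than the model chosen by an oracle that sees the error-free signal. Its prediction error is typically worse. Jansen (2014) described the oracle curve as a mirror between these two curves. Under sparsity assumptions, he showed that the two displacements agree up to an error that is small relative to the prediction error. The description has since been carried over to groups (Marquis and Jansen, 2022) and to trees and graphs (Jansen, 2023). Near the optimal model size, however, both displacements can themselves be small relative to the prediction error. Such an estimate then says nothing about their ratio.

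The sum of the displacements is much better understood. Up to a constant, it is the excess of the generalized degrees of freedom (Ye, 1998) over the model size. Tibshirani (2015) studied this excess for orthogonal designs, and Mikkelsen and Hansen (2018) for piecewise Lipschitz estimators. The sum does not involve the oracle, so those results do not say where the mirror stands between the two curves.

The question is also related to the slope heuristics (Birgé and Massart, 2007; Arlot, 2019), which rests on the near equality of the excess risk and the excess empirical risk within a model. The mirror is a reflection precisely when these two have the same expectation in the union of all models of a given size.

The answer has three parts. Firstly, in the signal-plus-noise model, the reflection is exact for normal signals and for no others. The condition for exactness turns out to be that the signal is distributed as the signed geometric mean of the observation and the posterior mean. The arithmetic mean of the same two quantities is known to reproduce the signal distribution approximately when the noise is small (Liang, 2025). We solve the exact equation by means of entropy, using a bound of Atalik et al. (2022). Secondly, for sparse spike-and-slab signals the mirror magnifies. The magnification at the optimal size tends to three, whatever the shape and scale of the slab within a wide class. Thirdly, exactness for all designs and noise levels amounts to spherical symmetry of the signal, apart from signs and a quadratic term that no design can detect.

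The errors are normal throughout. All results concern expected curves, as does the definition of the mirror.

## 2 The two sides of the mirror

### 2.1 True loss and apparent gain

Consider the model
$$\boldsymbol Y=\boldsymbol\mu+\sigma\boldsymbol Z=K\boldsymbol\beta+\sigma\boldsymbol Z ,$$
where $\boldsymbol Z$ is standard normal in $\mathbb R^n$. The signal $\boldsymbol\mu$ is fixed, or random and independent of $\boldsymbol Z$, with $E\|\boldsymbol\mu\|^2<\infty$. Let $P_k(\boldsymbol y)$ be the orthogonal projection onto the $k$ linearly independent columns of $K$ selected from the input $\boldsymbol y$, and let $M_k(\boldsymbol y)=\|P_k(\boldsymbol y)\boldsymbol y\|^2$. Unless stated otherwise, the selection is the best subset, which maximizes this squared norm.

The prediction error, the oracle curve and the expected criterion are
$$\mathrm{PE}_k=\frac1nE\|P_k(\boldsymbol Y)\boldsymbol Y-\boldsymbol\mu\|^2,\qquad \mathrm{PE}^o_k=\frac1nE\|P_k(\boldsymbol\mu)\boldsymbol Y-\boldsymbol\mu\|^2,$$
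$$\Delta_k=\frac1nE\|\boldsymbol Y-P_k(\boldsymbol Y)\boldsymbol Y\|^2+\frac{2k}{n}\sigma^2-\sigma^2 .$$

**Definition 1** *The true loss from selection is $A_k=\mathrm{PE}_k-\mathrm{PE}^o_k$. The apparent gain is $B_k=\mathrm{PE}^o_k-\Delta_k$. The mirror is exact at size $k$ if $A_k=B_k$.*

Expanding the squares gives
$$nB_k=EM_k(\boldsymbol Y)-EM_k(\boldsymbol\mu)-k\sigma^2, \tag{1}$$
$$n(A_k+B_k)/2=\sigma E\{\boldsymbol Z^TP_k(\boldsymbol Y)\boldsymbol Y\}-k\sigma^2, \tag{2}$$
$$n(A_k-B_k)/2=EM_k(\boldsymbol\mu)-E\{\boldsymbol\mu^TP_k(\boldsymbol Y)\boldsymbol Y\}. \tag{3}$$

### 2.2 Signal-plus-noise observations

Until Section 4, $K$ is the identity and $\sigma=1$. The components of $\boldsymbol\beta$ are independent copies of a variable $\beta$ with finite variance. The three curves do not depend on the signs of the components, so we take $\beta$ symmetric without loss of generality.

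Let $f$ be the density of $Y=\beta+Z$, and let $\delta(y)=E(\beta\mid Y=y)$. Tweedie's formulas (Efron, 2011) state that
$$\delta(y)=y+f'(y)/f(y),\qquad \delta'(y)=\operatorname{var}(\beta\mid Y=y).$$
Hence $y\delta(y)$ is a non-negative, non-decreasing function of $|y|$.

For a non-negative variable $W$ with quantile function $Q_W$, put $L_W(x)=\int_0^xQ_W(1-v)\,dv$. This concave function determines the distribution of $W$. For a selected fraction $x\in[0,1]$, define
$$\begin{aligned}\mathrm{pe}(x)&=E\beta^2+L_{Y^2}(x)-2L_{Y\delta(Y)}(x),\\ b(x)&=L_{Y^2}(x)-L_{\beta^2}(x)-x,\\ a(x)&=b(x)+2\{L_{\beta^2}(x)-L_{Y\delta(Y)}(x)\}.\end{aligned}\tag{4}$$

**Lemma 1** *Let $U$ have the $\mathrm{Beta}(k,n-k)$ distribution, with $U=k/n$ if $k\in\{0,n\}$. Then $\mathrm{PE}_k=E\,\mathrm{pe}(U)$, $A_k=Ea(U)$ and $B_k=Eb(U)$.*

*Proof.* Write $W_i=Q_W(1-V_i)$ with independent uniform $V_i$. The variable $V_1$ is among the $k$ smallest exactly when it lies below the $k$th smallest of the others, which is distributed as $U$. The expected sum of the $k$ largest $W_i$ is therefore $nEL_W(U)$. Apply this to $\beta^2$, $Y^2$ and $Y\delta(Y)$, after conditioning the term $\boldsymbol\beta^TP_k(\boldsymbol Y)\boldsymbol Y$ on $\boldsymbol Y$. □

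For $0<x<1$, let $\lambda=\lambda(x)$ be the threshold with $P(|Y|>\lambda)=x$. Integration by parts gives
$$a(x)+b(x)=-4\int_\lambda^\infty yf'(y)\,dy-2x=4\lambda f(\lambda). \tag{5}$$
This is the known expression for the degrees of freedom spent on the search in hard thresholding; see Tibshirani (2015). Our subject is the difference $a-b$.

### 2.3 Exact reflection and the normal distribution

By (4), the functions $a$ and $b$ coincide if and only if $\beta^2$ and $Y\delta(Y)$ have the same distribution. These two variables always have the same mean. Equality of their distributions is a non-linear equation for the law of $\beta$, and the next lemma solves it.

**Lemma 2** *The variables $\beta^2$ and $Y\delta(Y)$ have the same distribution if and only if $\beta\sim N(0,\tau^2)$ for some $\tau\ge0$.*

The proof is in Appendix A.1.

**Theorem 1** *For a symmetric $\beta$ with finite variance, the following are equivalent:*

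1. *$A_k=B_k$ for all $n$ and $k$;*
2. *$A_1=B_1$ for all $n\ge2$;*
3. *$\max_k|A_k-B_k|\to0$ as $n\to\infty$;*
4. *$\beta\sim N(0,\tau^2)$ for some $\tau\ge0$.*

*Proof.* By Lemma 2, the fourth statement is equivalent to $a=b$. By Lemma 1, this implies the other three, and the first clearly implies the second. The second says that $\int_0^1\{a(x)-b(x)\}(1-x)^{n-2}dx=0$ for all $n\ge2$, so $a=b$ by polynomial approximation. The third gives $a=b$ because $U\to x$ in probability when $k/n\to x$. □

The conclusion does not depend on the use of a random model, as shown in Appendix A.2.

**Proposition 1** *For each $n$, let $\boldsymbol\beta\in\mathbb R^n$ be fixed, with $\|\boldsymbol\beta\|^2\le Rn$ for a constant $R$. Let $G_n$ be the empirical distribution of the $2n$ values $\pm\beta_i$. Then $\max_k|A_k-B_k|\to0$ if and only if every weak limit point of $G_n$ is $N(0,\tau^2)$ for some $\tau\ge0$.*

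Sparse signals are the case $\tau=0$. On this scale, they are reflected because nearly all observations are pure noise. Section 3 examines the finer scale on which the model size is decided.

### 2.4 The direction of the distortion

The sign of $A_k-B_k$ is governed by the Bayes shrinkage factor. Fix $0<x<1$. For $Y_t=\beta+t^{1/2}Z$, let $f_t$ be the density, let $\lambda_t$ satisfy $P(|Y_t|>\lambda_t)=x$, and let $s_t(y)=E(\beta\mid Y_t=y)/y$.

**Lemma 3** *The function $w(t)=2\lambda_tf_t(\lambda_t)$ satisfies*
$$b(x)=\int_0^1w(t)\,dt,\qquad a(x)+b(x)=2w(1),\qquad t\,w'(t)=\lambda_t^2f_t(\lambda_t)\,s_t'(\lambda_t).$$

In particular, $B_k>0$ for $0<k<n$. Moreover, $a>b$ if large observations are shrunk proportionally less than small ones at all noise levels up to the actual one.

**Proposition 2** *Let $\beta$ be zero with probability $1-p$, where $0<p\le1$. Otherwise let it have an even density $g$, positive and continuously differentiable on $(0,\infty)$. Suppose that $\beta$ is not normal, and put $\rho(v)=-g'(v)/\{vg(v)\}$ for $v>0$. Then, for all $0<k<n$,*

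1. *$A_k>B_k$ if $\rho$ is non-increasing;*
2. *$A_k<B_k$ if $p=1$ and $\rho$ is non-decreasing.*

Both results are proved in Appendix B. The first condition says that $g(u^{1/2})$ is log-convex, which defines the strongly super-Gaussian densities of Palmer et al. (2006). It covers all normal scale mixtures, including the zero-inflated Laplace model with which Jansen (2014) illustrates the mirror. For $p=1$ and $g(v)\propto\exp(-|v|^q)$, the difference $A_k-B_k$ has the sign of $2-q$.

## 3 Magnification under sparsity

### 3.1 The ratio of the two sides

We now let the distribution of $\beta$ depend on $n$.

**Assumption 1** *The variable $\beta$ is zero with probability $1-p$, and otherwise has density $\tau^{-1}g(v/\tau)$. The fixed density $g$ is even, positive and continuously differentiable, with a finite fourth moment, and $(\log g)'$ has a finite limit at $+\infty$. As $n\to\infty$, we have $p\to0$, $np\ge n^\eta$ for some $\eta>0$, and $1\le\tau=n^{o(1)}$.*

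Slabs with a bounded logarithmic derivative are used by Johnstone and Silverman (2004). The Laplace and logistic densities qualify, as does Student's density with more than four degrees of freedom. Define the local false discovery rate at the threshold by
$$\ell_k=P\{\beta=0\mid Y=\lambda(k/n)\}.$$

**Theorem 2** *Under Assumption 1, if $k=k_n$ satisfies $\ell_k\to\ell\in(0,1)$, then*
$$\frac{A_k}{B_k}\to\frac{1+\ell}{1-\ell}.$$
*Every $\ell\in(0,1)$ is attained, so $\max_{0<k<n}A_k/B_k\to\infty$. If $k^*$ minimizes $\mathrm{PE}_k$, then $\ell_{k^*}\to1/2$, and*
$$\frac{A_{k^*}}{B_{k^*}}\to3.$$

The proof is in Appendix C.1. Informally, a false positive near the threshold takes the place of a true variable of almost the same observed magnitude. The exchange hardly affects the residual sum of squares. It affects the prediction error twice, through the noise admitted and through the signal left out. At the optimal size, each of these two costs is as large as the whole apparent gain.

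The theorem is compatible with the estimate of Jansen (2014), because both $A_{k^*}$ and $B_{k^*}$ are of smaller order than $\mathrm{PE}_{k^*}$.

### 3.2 The price of assuming a reflection

The distortion can nevertheless matter to first order. Suppose that the oracle curve were known, and that the size were chosen by minimizing the reflected curve $2\mathrm{PE}_k^o-\Delta_k$. This amounts to penalizing the expected residual sum of squares by twice the expected excess empirical risk.

**Proposition 3** *In Assumption 1, take $p=n^{-\alpha}$ with $0<\alpha<1$, and $\tau=\log n$. If $\tilde k$ minimizes $2\mathrm{PE}^o_k-\Delta_k$, then*
$$\mathrm{PE}_{\tilde k}/\mathrm{PE}_{k^*}\to4-3/\sqrt2\approx1.88 .$$

The proof is in Appendix C.2. In this example the missed variables dominate the prediction error, a situation excluded by the assumptions of Jansen (2014). The result concerns the reflection only. His working criterion, with correction $4\lambda\phi(\lambda)$ where $\phi$ is the standard normal density, approximates the sum (5) directly and is a different rule.

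## 4 Exact reflection in general regression models

The normal case of Theorem 1 extends to all designs and to other selection routines.

**Proposition 4** *Suppose that the selection depends on its input only through the direction of the projection of that input onto the column space of $K$. If $\boldsymbol\mu$ is spherically symmetric in that space, then $A_k=B_k$ for all $k$ and $\sigma$.*

*Proof.* In (3) we may replace $\boldsymbol Y$ by its projection onto the column space. Let $c$ be the mean of $M_k$ over the unit sphere of that space, so that $EM_k(\boldsymbol\mu)=cE\|\boldsymbol\mu\|^2$. By symmetry, $E(\boldsymbol\mu\mid\boldsymbol Y)=s(\|\boldsymbol Y\|)\boldsymbol Y$ for some function $s$, and the direction of $\boldsymbol Y$ is uniform and independent of its length. Hence
$$E\{\boldsymbol\mu^TP_k(\boldsymbol Y)\boldsymbol Y\}=cE\{s(\|\boldsymbol Y\|)\|\boldsymbol Y\|^2\}=cE(\boldsymbol\mu^T\boldsymbol Y)=cE\|\boldsymbol\mu\|^2. \qquad\square$$

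This applies to the $g$-prior of Zellner (1986) and its mixtures with finite variance. The selection may be the best subset, or $k$ steps of forward selection or least angle regression (Efron et al., 2004) followed by least squares. For the best subset, the converse fails by exactly one even spherical harmonic degree.

**Theorem 3** *Let $n\ge2$, and let $\boldsymbol\mu$ be a random vector in $\mathbb R^n$ with $E\|\boldsymbol\mu\|^2<\infty$. For best subset selection, the following are equivalent:*

1. *$A_k=B_k$ for every design of rank $n$, every $k$ and every $\sigma>0$;*
2. *given $\|\boldsymbol\mu\|=r$, the direction $\pm\boldsymbol\mu/r$, taken with a random sign, has a density on the unit sphere of the form $\boldsymbol u^TQ_r\boldsymbol u$, for almost every $r>0$ under the law of $\|\boldsymbol\mu\|$.*

The proof is in Appendix D. In particular, no fixed nonzero signal is reflected exactly by all designs at all noise levels.

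## Appendices

## A Proofs of Lemma 2 and Proposition 1

### A.1 Proof of Lemma 2

If $\beta\sim N(0,\tau^2)$, then $Y\delta(Y)=\tau^2Y^2/(1+\tau^2)$, which is distributed as $\beta^2$.

Conversely, suppose that the distributions agree and that $\beta$ is not identically zero. Then $\delta'>0$, and $s(y)=\delta(y)/y$ is smooth, even and positive. Define the odd function $T(y)=y\,s(y)^{1/2}$. By the inequality between arithmetic and geometric means,
$$T'(y)=\frac{s(y)+\delta'(y)}{2s(y)^{1/2}}\ \ge\ \delta'(y)^{1/2}, \tag{6}$$
with equality only if $\delta'(y)=s(y)$.

The variables $\beta$ and $T(Y)$ are symmetric and their squares have the same distribution, so they have the same distribution. Thus $\beta$ has a density $g$, with $g\{T(y)\}T'(y)=f(y)$. Writing $\mathcal H$ for differential entropy, we obtain
$$\mathcal H(\beta)-\mathcal H(Y)=E\log T'(Y). \tag{7}$$
All three terms are finite. Finite variances bound both entropies from above, and boundedness of $f$ bounds $\mathcal H(Y)$ from below. Since $\delta$ is increasing, $s(y)\ge c/(1+|y|)$ for some $c>0$. Together with $T'\ge s^{1/2}/2$, this makes the negative part of $\log T'(Y)$ integrable.

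The next step is the bound in Atalik et al. (2022, proof of Theorem 1). Given $Y=y$, the variable $\beta$ has variance $\delta'(y)$, and hence entropy at most $\frac12\log\{2\pi e\,\delta'(y)\}$. The expected conditional entropy equals $\mathcal H(\beta)+\mathcal H(Z)-\mathcal H(Y)$. Therefore
$$\mathcal H(\beta)-\mathcal H(Y)\le\tfrac12E\log\delta'(Y). \tag{8}$$

Equations (7) and (8) force equality in (6) almost everywhere. As $\delta'=s+ys'$, the function $s$ is constant. Then $f'(y)/f(y)=-(1-s)y$, so $Y$ is normal. So is $T(Y)=s^{1/2}Y$, and hence $\beta$. □

### A.2 Proof of Proposition 1

The sequence $G_n$ is tight, and its limit points have variance at most $R$. By Lemma 2, it suffices to show that $G_n\to G$ and $k/n\to x$ imply $A_k\to a(x)$ and $B_k\to b(x)$, where $a$ and $b$ are computed from $G$.

For $k\ge1$ the function $M_k^{1/2}$ is a norm, dominated by the Euclidean norm. Equations (1) and (2), the Cauchy–Schwarz inequality and the concavity of $L_{Z^2}$ give
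$$|A_k|+|B_k|\le C_R\{n^{-1}EM_k(\boldsymbol Z)\}^{1/2}\le C_R\,L_{Z^2}(k/n)^{1/2}. \tag{9}$$
This settles the case $x=0$.

For $x>0$, fix $0<\epsilon<x$ and put $j=\lceil\epsilon n\rceil$. Attach independent random signs to the $\beta_i$, which leaves $A_k$ and $B_k$ unchanged. The empirical distribution of the pairs $(\beta_i,Z_i)$ then converges weakly, in probability, to $G\otimes N(0,1)$.

By (1) and (2), the increments $A_k-A_j$ and $B_k-B_j$ are linear combinations of $(k-j)/n$ and the expectations of three sums, each divided by $n$. These are the sums of $Y_i^2$ and of $Y_iZ_i$ over the decreasing ranks $j+1,\ldots,k$ of $|Y_i|$, and the sum of $\beta_i^2$ over the same ranks of $|\beta_i|$. On these ranks, $Y_i^2\le\|\boldsymbol Y\|^2/j=O_P(1)$ and $\beta_i^2\le R/\epsilon$, respectively.

The last sum converges because quantile functions converge almost everywhere. The first two converge in probability to their population values, because $|Y|$ has a positive density and $n^{-1}\|\boldsymbol Z\|^2=O_P(1)$. They are dominated by $n^{-1}(\|\boldsymbol Y\|^2+\|\boldsymbol Z\|^2)$, which has bounded second moments, so their expectations converge too.

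Thus $A_k-A_j\to a(x)-a(\epsilon)$ and $B_k-B_j\to b(x)-b(\epsilon)$. Apply (9) at $j$ and let $\epsilon\to0$. □

## B Proofs of Lemma 3 and Proposition 2

### B.1 Proof of Lemma 3

Differentiating $2\int_0^{\lambda_t}f_t=1-x$, and using $\partial_tf_t=f_t''/2$, gives $d\lambda_t/dt=-f_t'(\lambda_t)/\{2f_t(\lambda_t)\}$. The function
$$u(t)=L_{Y_t^2}(x)=E\beta^2+t-2\int_0^{\lambda_t}y^2f_t(y)\,dy$$
tends to $L_{\beta^2}(x)$ as $t\to0$, since $Y_t^2\to\beta^2$ in mean. For $t>0$, two integrations by parts give
$$u'(t)=1+\lambda_t^2f_t'(\lambda_t)-\int_0^{\lambda_t}y^2f_t''(y)\,dy=x+w(t).$$
This proves the first identity. The second is (5). For the third, evaluate at $y=\lambda_t$ to find
$$w'(t)=-f_t'-y(f_t')^2/f_t+yf_t''=y^2f_t\,\{f_t'/(yf_t)\}',$$
and use Tweedie's formula in the form $s_t(y)=1+tf_t'(y)/\{yf_t(y)\}$. □

### B.2 Proof of Proposition 2

Let $\tilde g(v)=e^{-v^2/(2t)}g(v)$. For $y>0$, put $I(y)=\int_0^\infty v\sinh(yv/t)\tilde g(v)\,dv$, and let $E_y$ denote expectation under the density proportional to this integrand. Then
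$$E(\beta\mid Y_t=y)=\frac{2pI(y)}{1-p+2p\int_0^\infty\cosh(yv/t)\tilde g(v)\,dv}.$$
Integrating by parts in the denominator yields
$$\frac1{s_t(y)}=1+tE_y\rho(v)+\frac{1-p}{2p}\,\frac{y}{I(y)}. \tag{10}$$
The boundary terms vanish along suitable sequences, because $g$ is integrable. The integral converges absolutely for every $y$, because the monotone function $\rho$ has constant sign near zero and near infinity.

The function $y/I(y)$ has a negative derivative. The derivative of $tE_y\rho(v)$ is $\operatorname{cov}_y\{\rho(v),v\coth(yv/t)\}$. Since $v\coth(yv/t)$ is strictly increasing in $v$, this covariance is negative for non-increasing $\rho$ and positive for non-decreasing $\rho$, unless $\rho$ is constant. Constant $\rho$ with $p=1$ is the excluded normal case.

Hence $s_t'>0$ on $(0,\infty)$ in the first case, and $s_t'<0$ in the second. By Lemma 3, $a(x)-b(x)=2\int_0^1\{w(1)-w(t)\}\,dt$ has the same sign. Lemma 1 completes the proof. □

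## C Proofs of Theorem 2 and Proposition 3

### C.1 Proof of Theorem 2

Write $h(v)=p\tau^{-1}g(v/\tau)$, $f_1=h*\phi$, $f_0=(1-p)\phi$ and $r=f_0/f_1$. The local false discovery rate is $r/(1+r)$. Both $|(\log h)'|$ and $|(\log f_1)'|$ are bounded by $\Lambda=\sup|(\log g)'|$. Therefore $(\log r)'(y)=-y+O(1)$. Since $f_1\le p$, we also have $r\to\infty$ uniformly on bounded sets. For large $n$, the equation $r(\lambda_0)=1$ thus has a unique positive root, and $\lambda_0\to\infty$.

It suffices to work along subsequences on which $\tau$ converges in $[1,\infty]$. There is then a $\gamma\ge0$ such that, whenever $\lambda\to\infty$,
$$h(\lambda+v)/h(\lambda)\to e^{-\gamma v},\qquad h(\lambda+v)/h(\lambda)\le e^{\Lambda|v|},\qquad f_1(\lambda)\sim e^{\gamma^2/2}h(\lambda). \tag{11}$$
Put $d_n=2\lambda_0f_1(\lambda_0)$, and parametrize $x$ by $\lambda(x)=\lambda_0-\xi/\lambda_0$. Uniformly for bounded $\xi$, we have $r(\lambda)\sim e^\xi$ and $f_1(\lambda)\sim f_1(\lambda_0)$. By (5),
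$$a(x)+b(x)\sim2(1+e^\xi)d_n. \tag{12}$$

*The oracle threshold.* Define $\theta=\theta(x)$ by $P(|\beta|>\theta)=x$, with $\theta=0$ if $x\ge p$. Consider a slab value $\beta=\lambda+v>0$ and a constant $c$. The events $\{|Y|>\lambda\}$ and $\{\beta>\lambda+c\}$ can differ only if $|v|\le|c|$ or $|Z|\ge|v|$. Together with (11), this justifies dominated convergence in the two limits below.

The spike contributes $O\{f_0(\lambda)/\lambda\}=o\{h(\lambda)\}$ to $P(|Y|>\lambda)$. Hence
$$\frac{P(|Y|>\lambda)-P(|\beta|>\lambda+c)}{2h(\lambda)}\to\int_{-\infty}^{\infty} e^{-\gamma v}\{\Phi(v)-1(v>c)\}\,dv=\int_{-\gamma/2}^ce^{-\gamma v}dv .$$
For $\gamma>0$, the last equality follows by integrating the two terms separately, and for $\gamma=0$ by continuity. The limit has the sign of $c+\gamma/2$, so
$$\theta-\lambda\to-\gamma/2. \tag{13}$$
This argument uses only that $\lambda\to\infty$ with $r(\lambda)$ bounded.

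*The apparent gain.* Since $E(Y^2\mid\beta)=\beta^2+1$, and both selections have probability $x$,
$$b(x)=E\big[(Y^2-\lambda^2)\{1(|Y|>\lambda)-1(|\beta|>\theta)\}\big].$$
The spike contributes $(1-p)E(Z^2-\lambda^2)_+\le4f_0(\lambda)/\lambda=o(d_n)$. On the slab, $Y^2-\lambda^2=2\lambda(v+Z)+(v+Z)^2$. Using (13),
$$\frac{b(x)}{4\lambda h(\lambda)}\to\int_{-\infty}^\infty e^{-\gamma v}\{E(v+Z)_+-v\,1(v>-\gamma/2)\}\,dv=\tfrac12e^{\gamma^2/2}.$$
Indeed, for $\gamma>0$ the two terms integrate to $e^{\gamma^2/2}\gamma^{-2}$ and $e^{\gamma^2/2}(\gamma^{-2}-1/2)$. The case $\gamma=0$ again follows by continuity. With (11) and (12), we conclude that, uniformly for bounded $\xi$,
$$b(x)\sim d_n,\qquad a(x)\sim(1+2e^\xi)d_n. \tag{14}$$
Both are $O\{\mathrm{pe}(x)/\lambda_0\}$, because the missed variables within distance one of the threshold already cost a multiple of $\lambda_0^2h(\lambda_0)$.

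*The optimal fraction.* Since $\delta=(y+f_1'/f_1)/(1+r)$, we have, at $\lambda=\lambda(x)$,
$$\mathrm{pe}'(x)=\lambda^2-2\lambda\delta(\lambda)=\frac{\lambda\{\lambda(r-1)-2f_1'/f_1\}}{1+r}.$$
Fix $\epsilon>0$. For large $n$, this is negative for $\xi\le-\epsilon$, where $r\le e^{-\epsilon/2}$. It is positive for $\xi\ge\epsilon$. When $\lambda$ exceeds a constant depending on $\epsilon$, this follows from $r\ge e^{\epsilon/2}$. Below that constant, it follows from $f_1\le p$ and $|f_1'(\lambda)|\le p\lambda$.

For bounded $\xi$, integration with $dx/d\xi=2f(\lambda)/\lambda_0$ gives
$$\mathrm{pe}(x)-\mathrm{pe}(x)\big|_{\xi=0}=d_n\{e^\xi-1-\xi+o(1)\}. \tag{15}$$
So outside $|\xi|\le\epsilon$, the curve exceeds its value at $\xi=0$ by at least a positive multiple of $d_n$.

*Finite samples.* By Lemma 1, both $\mathrm{PE}_k$ and $2\mathrm{PE}^o_k-\Delta_k$ are at least $k/n-E\beta^2$. Both equal $E\beta^2$ at $k=0$. Their minimizers therefore satisfy $k/n\le Cp\tau^2$. The fractions with bounded $\xi$ are $O(p)$, so they lie in such a range too.

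Each function $L$ in (4) is concave and non-decreasing with $L(0)=0$. For $x=k/n>0$, this gives
$$|EL(U)-L(x)|\le x^{-1}L(x)\,E|U-x|\le L(x)(nx)^{-1/2}.$$
Both $E\beta^4$ and $E\{Y\delta(Y)\}^2\le E(Y^2\beta^2)$ are $O(p\tau^4)$. By the Cauchy–Schwarz inequality, $L_{\beta^2}(x)$ and $L_{Y\delta(Y)}(x)$ are $O\{\tau^2(px)^{1/2}\}$. Furthermore, $L_{Y^2}\le2L_{\beta^2}+2L_{Z^2}$ and $L_{Z^2}(x)=O\{x\log(e/x)\}$. On the range $k/n\le Cp\tau^2$, all three errors are thus at most $pn^{-\eta/2+o(1)}$.

On the other hand, $\phi(\lambda_0)\ge f_1(\lambda_0)\ge cp\tau^{-1}e^{-\Lambda\lambda_0}$ for some $c>0$. This shows first that $\lambda_0^2=O(\log n)$, and then that $d_n\ge pn^{-o(1)}$. Hence, uniformly on the range,
$$|\mathrm{PE}_k-\mathrm{pe}(k/n)|+|A_k-a(k/n)|+|B_k-b(k/n)|=o(d_n). \tag{16}$$

For bounded $\xi$ we have $n\,dx/d\xi\to\infty$, so the fractions $k/n$ become dense in $\xi$. Also, $\ell_k\to\ell$ is equivalent to $e^\xi\to\ell/(1-\ell)$. The first two claims now follow from (14) and (16). By (15) and (16), $\xi\to0$ at $k^*$, which proves the last claim. □

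### C.2 Proof of Proposition 3

Here $\lambda_0^2\sim2\alpha\log n$, so that $\lambda_0\ll\tau\ll\lambda_0^3$. Put $c_n=2h(0)$. Then $h\sim f_1\sim c_n/2$ uniformly on $[0,3\lambda_0]$, and $p=o(c_n\lambda_0^3)$.

For fixed $0<v\le3$, the slab contributes $p-c_n\lambda_0\{v+o(1)\}$ to $P(|Y|>v\lambda_0)$. Since $f_0(\lambda_0)\sim c_n/2$, the spike contributes $o(c_n\lambda_0)$ if $v\ge1$, and an amount of larger order than $c_n\lambda_0$ if $v<1$. For $x_u=p-uc_n\lambda_0$, it follows that, uniformly in $0\le u\le2$,
$$\theta(x_u)=\lambda_0\{u+o(1)\},\qquad\lambda(x_u)=\lambda_0\{\max(u,1)+o(1)\}.$$

By (4), the reflected curve $\mathrm{pe}-a+b$ has derivative $\lambda(x)^2-2\theta(x)^2$. This is positive for $x>p$, where $\theta=0$. It is negative for $x<x_2$, by (13). In between, it equals $\lambda_0^2\{\max(u,1)^2-2u^2+o(1)\}$.

The minimum is thus at $u=2^{-1/2}+o(1)$. Moving $u$ away by a fixed amount raises the curve by a positive multiple of $c_n\lambda_0^3$, which is of larger order than $d_n$. By (16), $\tilde k/n=x_u$ with $u\to2^{-1/2}$.

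At this fraction $\lambda\sim\lambda_0$, and the prediction error has three parts. The missed slab variables cost $E(\beta^2;|Y|\le\lambda)\sim c_n\lambda_0^3/3$. The selected slab variables cost at most $p$. The selected zeros have probability $c_n\lambda_0\{1-u+o(1)\}$, and their mean square is $\lambda_0^2\{1+o(1)\}$. Therefore
$$\mathrm{pe}(\tilde k/n)\sim c_n\lambda_0^3\,(4/3-2^{-1/2}).$$
At $k^*$ the first two parts have the same asymptotic form, while the selected zeros cost only $O(d_n)$. So $\mathrm{pe}(k^*/n)\sim c_n\lambda_0^3/3$, and (16) completes the proof. □

## D Proof of Theorem 3

Put $t=\sigma^2$ and $u(t)=EM_k(\boldsymbol\mu+t^{1/2}\boldsymbol Z)$. The function $M_k$ is a maximum of finitely many quadratic forms, with gradient $2P_k(\boldsymbol y)\boldsymbol y$ almost everywhere. Differentiation under the expectation gives $tu'(t)=\sigma E\{\boldsymbol Z^TP_k(\boldsymbol Y)\boldsymbol Y\}$. By (1) and (2),
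$$n(A_k-B_k)/2=tu'(t)-u(t)+u(0).$$
This vanishes for all $t$ if and only if $u$ is affine. Since $u(t)/t\to EM_k(\boldsymbol Z)$ as $t\to\infty$, an equivalent condition is that $D_t(M_k)=0$ for all $t$, where
$$D_t(M)=EM(\boldsymbol\mu+t^{1/2}\boldsymbol Z)-EM(\boldsymbol\mu)-tEM(\boldsymbol Z).$$
Each $D_t$ is a bounded linear functional on the even continuous functions on the unit sphere, extended homogeneously with degree two.

*The designs generate all even functions.* Let $\mathcal V$ be the closed linear span of the functions $M_k$, over all sizes and all designs of rank $n$. It is invariant under the orthogonal group and contains $M_n=1$.

Fix a unit vector $\boldsymbol e$. Take designs whose columns become dense among the unit vectors at angle at least $\epsilon$ from $\pm\boldsymbol e$. Then $1-M_1$ converges uniformly to a nonzero, non-negative function in $\mathcal V$, supported in the two caps around $\pm\boldsymbol e$. For any even $j$ and small enough $\epsilon$, this function is not orthogonal to the zonal harmonic of degree $j$ with pole $\boldsymbol e$.

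The spaces of spherical harmonics are irreducible and inequivalent under the orthogonal group. Hence $\mathcal V$ contains all harmonics of even degree, and these span a dense subspace of the even continuous functions. The first statement of the theorem therefore holds if and only if
$$D_t\{\|\boldsymbol y\|^{2-j}H(\boldsymbol y)\}=0\quad\text{for all }t>0 \tag{17}$$
and all homogeneous harmonic polynomials $H$ of even degree $j$.

*Solving the condition.* For $j=0$ and $j=2$, the function in (17) is a quadratic form, and the condition always holds.

Let $j\ge4$, and put $\Psi(v)=E\{H(\boldsymbol\mu)e^{-v\|\boldsymbol\mu\|^2/2}\}$. For a constant $c_j>0$,
$$\|\boldsymbol y\|^{2-j}=c_j\int_0^\infty s^{j/2-2}e^{-s\|\boldsymbol y\|^2/2}\,ds .$$
Completing the square, and using the mean value property of $H$, gives
$$E\{H(\boldsymbol Y)e^{-s\|\boldsymbol Y\|^2/2}\}=(1+st)^{-j-n/2}\,\Psi\{s/(1+st)\}.$$
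The substitution $v=s/(1+st)$ then yields, for all $t\ge0$,
$$E\{\|\boldsymbol Y\|^{2-j}H(\boldsymbol Y)\}=c_j\int_0^{1/t}(1-tv)^{(j+n)/2}\,v^{j/2-2}\,\Psi(v)\,dv. \tag{18}$$
The bound $|H(\boldsymbol y)|\le C\|\boldsymbol y\|^j$ and the finite second moment justify Fubini's theorem. They also show that $v^{j/2-2}\Psi(v)$ is integrable on $(0,\infty)$.

Since $E\{\|\boldsymbol Z\|^{2-j}H(\boldsymbol Z)\}=0$, condition (17) says that (18) is constant in $t$. As (18) tends to zero when $t\to\infty$, it must then vanish identically. With $z=1/t$, this reads
$$\int_0^z(z-v)^{(j+n)/2}\,v^{j/2-2}\,\Psi(v)\,dv=0\qquad(z>0).$$
Taking Laplace transforms in $z$ shows that this is equivalent to $\Psi=0$. By uniqueness of the Laplace transform again, $\Psi=0$ is equivalent to $E\{H(\boldsymbol\mu)\mid\|\boldsymbol\mu\|\}=0$ almost surely.

Apply this to a countable basis of harmonics. The random sign removes all odd degrees. The first statement is therefore equivalent to the conditional law of $\pm\boldsymbol\mu/r$ having harmonic components of degrees zero and two only. These are exactly the laws whose density is a quadratic form. □
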